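# One-Hidden-Layer Networks and Sparse Trigonometric Approximation of Periodic Functions: A Dimension-Free Inverse Theorem in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Xu constructed sigmoidal networks whose error is at most twice the best trigonometric approximation $E_n(f)$. We prove a converse in $L^2$. Let $f$ be $2\pi$-periodic on $\mathbb R^m$, and let a network with one hidden layer of $N$ neurons approximate it with error $\varepsilon$ over two periods, that is, on $[-2\pi,2\pi]^m$. The weights are unrestricted, and each neuron may have its own locally square-integrable activation. Then a trigonometric polynomial with at most $C(nN)^7$ terms approximates $f$ with error at most $E_n(f)+2\varepsilon$, where $C$ is an absolute constant. Over one period this statement is false. There we prove a version for trigonometric polynomials, with constants depending only on the degree. We also show that, over one period, the worst-case number of neurons needed to reach the error $2E_n(f)$ has exact order $m^n$. Here $n$ is fixed, and $E_n(f)/\|f\|$ is bounded below by a fixed number in $(0,1/2)$.

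**Key words** Neural networks, best trigonometric approximation, inverse theorem, ridge functions, curse of dimensionality.

## 1 Introduction

A feedforward network with $m$ inputs and one hidden layer computes a function $\sum_\nu c_\nu\phi(w_\nu\cdot x+b_\nu)$. We consider the larger class

$$g(x)=\sum_{\nu=1}^N\phi_\nu(w_\nu\cdot x),\qquad x\in\mathbb R^m, \tag{1}$$

where the inner weights $w_\nu\in\mathbb R^m$ are arbitrary and the $\phi_\nu:\mathbb R\to\mathbb C$ are arbitrary locally square-integrable Borel functions. A basic problem is to identify the property of a target $f$ that determines how many neurons it needs.

Suzuki [2] and Wang and Xu [1] approach this problem through Fourier series. They approximate $f$ by a trigonometric polynomial and imitate each term by a group of neurons. In this way Wang and Xu reach the error $2E_n(f)$. Barron's theorem [3] also starts from a Fourier representation. These results give sufficient conditions. They leave open whether freely chosen weights, or a better activation, can do far better than imitating Fourier terms.

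Much less is known in the converse direction, and DeVore, Hanin and Petrova [6] single out inverse theorems as a major problem. In fixed dimension, sharp rates are known for whole Sobolev classes [5]. The natural inverse estimates by moduli of smoothness are false [7], and the recent inverse theorems in [8] impose conditions on the hidden parameters.

In high dimension, lower bounds have been proved for particular targets and families of targets [9–12]. A recent preprint [13] treats depth separation on the uniform cube against arbitrary ridge units. Hsu et al. [14] determine, up to polynomial factors, the worst-case width for Lipschitz targets when the first layer is random. Vardi and Shamir [15] show that large weights can be removed from ReLU networks at the cost of additional layers.

We prove an inverse theorem for every individual periodic function in $L^2$, uniformly in the dimension. When the error is measured over two periods, any network (1) can be replaced by polynomially many Fourier terms of degree at most $n$. The error is at most doubled, apart from the term $E_n(f)$. In this setting the term-by-term method of [1, 2], applied to the largest Fourier coefficients, is therefore optimal up to polynomial factors among all networks with one hidden layer. We know of no earlier dimension-free inverse theorem with polynomial bounds for the class (1). We also determine how the number of neurons in the theorem of [1] must grow with $m$.

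The underlying reason is that the Fourier transform of a neuron is carried by a line, a fact exploited in [9]. On a bounded domain, however, this line is smeared, and cancellation between large neurons can amplify the tails without limit. Moreover, a fixed smooth cutoff in each variable costs a factor exponential in $m$. We avoid both difficulties by a random decomposition of the cube, a trace estimate for dilations, and an entropy argument.

Section 2 states the results. Section 3 contains the lemmas and Section 4 the proofs of the theorems. Two examples follow in Section 5, and Section 6 concludes.

## 2 Notations and Main Results

For $k\in\mathbb R^m$ put $|k|=\sum_j|k_j|$ and $e_k(x)=e^{\mathrm ik\cdot x}$. The Euclidean norm is $|\cdot|_2$. For an integer $q\ge1$ let

$$Q_q=[-q\pi,q\pi]^m,\qquad \|F\|_{(q)}^2=(2\pi q)^{-m}\int_{Q_q}|F|^2\,dx .$$

We write $Q=Q_1$ and $\|\cdot\|=\|\cdot\|_{(1)}$. All these norms coincide on the space $L^2_{2\pi}(\mathbb R^m)$ of functions that are $2\pi$-periodic in each variable.

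Let $T_n^m$ be the span of the $e_k$ with $k\in\mathbb Z^m$ and $|k|\le n$, and let

$$E_n(f)=\min_{t\in T_n^m}\|f-t\| .$$

For $\Lambda\subset\mathbb Z^m$ put

$$f_\Lambda=\sum_{k\in\Lambda}\hat f(k)e_k,\qquad \Lambda_n=\{k\in\Lambda:|k|\le n\}.$$

A *network* is a function (1), and $W=(w_1,\dots,w_N)$ denotes its inner weights. It is *logistic* if $\phi_\nu(s)=c_\nu\sigma(s+b_\nu)$, where $\sigma(s)=1/(1+e^{-s})$. Throughout, $m,n,N\ge1$. Constants $C$ are absolute unless a dependence is indicated.

**Theorem 1** (i) *For every $W\in(\mathbb R^m)^N$ there is a set $\Lambda\subset\mathbb Z^m$ such that*

$$\#\Lambda_n\le C(nN)^7\quad\text{for all } n,$$

*and such that, for every $f\in L^2_{2\pi}(\mathbb R^m)$ and every network $g$ with inner weights $W$,*

$$\|f-f_\Lambda\|\le2\|f-g\|_{(2)} .$$

*In particular,*

$$\|f-f_{\Lambda_n}\|^2\le E_n(f)^2+4\|f-g\|_{(2)}^2. \tag{2}$$

(ii) *More generally, let $q\ge2$ be an integer, $0<\theta<1-1/q$, and $\kappa>\frac{1-\theta}{1-\theta-1/q}$. There is a set $\Lambda=\Lambda(W,q,\theta)$ such that, for all $n$ and all such $f$ and $g$,*

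$$\#\Lambda_n\le C(q,\theta,\kappa)\big[N(n+\min\{m,n^2N\})\big]^\kappa,\qquad \theta\|f-f_\Lambda\|^2\le\|f-g\|_{(q)}^2 .$$

**Remark 1** For large $q$, both $\theta$ and $\kappa$ can be taken close to $1$. No exponent below $1$ is possible: if $m=N\le n$ and $W$ consists of the coordinate vectors, then $\Lambda_n$ must contain $2nN$ points. The condition $q\ge2$ is necessary, by Example 1 below.

**Corollary 1** *Let $f\in L^2_{2\pi}(\mathbb R^m)$ be real with $\|f\|\le1$, let $g$ be any network with $N$ neurons, and let $n\ge1$ and $0<\varepsilon<1$. There is a logistic network $h$, with the number of neurons and all parameters bounded by $(CnN/\varepsilon)^C$, such that*

$$\|f-h\|_{(2)}\le E_n(f)+2\|f-g\|_{(2)}+\varepsilon .$$

In the next statement, "polynomial" means bounded by a polynomial in $m$ and $1/\varepsilon$.

**Corollary 2** *Let $f_m\in L^2_{2\pi}(\mathbb R^m)$, $m\ge1$, be real with $\|f_m\|\le1$. Suppose that for each $\varepsilon\in(0,1)$ we have $E_n(f_m)\le\varepsilon$ with polynomial $n$. If the error $\varepsilon$ in $\|\cdot\|_{(2)}$ can always be reached by one of the following means, then it can always be reached by each of them:*

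(a) *networks (1) with polynomially many neurons;*

(b) *trigonometric polynomials with polynomially many terms;*

(c) *logistic networks with polynomially many neurons and polynomial parameters.*

The hypothesis holds, for instance, if the Lipschitz constants of the $f_m$ on $\mathbb R^m$ grow polynomially. Indeed, Parseval's identity gives $E_n(f)\le\sqrt m\,\mathrm{Lip}(f)/n$.

The remaining results use one period, as in [1].

**Theorem 2** *For every $n$ and every $W\in(\mathbb R^m)^N$ there is a set $\Lambda\subset\mathbb Z^m$ with $\#\Lambda\le2\cdot5^nN$ such that*

$$\|t-t_\Lambda\|\le(8n)^n\|t-g\|$$

*for every $t\in T_n^m$ and every network $g$ with inner weights $W$.*

Let $N(m,n,\varepsilon)$ be the least $N\ge1$ with the following property: every real $f\in L^2_{2\pi}(\mathbb R^m)$ with $\|f\|\le1$ and $E_n(f)\ge\varepsilon$ admits a network $g$ with $N$ neurons and $\|f-g\|\le2E_n(f)$.

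**Theorem 3** *For $n\ge1$ and $0<\varepsilon<1/2$ there are positive constants such that, for all $m$,*

$$c(n,\varepsilon)\,m^n\le N(m,n,\varepsilon)\le C(n,\varepsilon)\,m^n .$$

*The lower bound holds for all networks (1), and the upper bound is attained by logistic networks.*

**Remark 2** The count $2n^2(n+1)\lceil1/E_n(f)\rceil$ stated in [1] does not involve $m$, so it cannot hold in all dimensions. A logistic neuron has $m+2$ parameters and $\dim T_n^m\asymp m^n$, so counting parameters suggests the order $m^{n-1}$. Theorem 3 shows that this saving is impossible.

## 3 Lemmas

Let $R(W)$ be the space of sums (1) in which the $\phi_\nu$ are complex polynomials. Let $R_L(W)$ be the subspace in which their degrees are at most $L$. For $S\subset\{1,\dots,m\}$, a subscript $S$ denotes restriction of vectors to the coordinates in $S$. We use three elementary facts.

* $R_L(W)$ is invariant under the substitutions $x\mapsto sx+c$ with $s\in\mathbb R$ and $c\in\mathbb R^m$. It is a direct sum of spaces of homogeneous polynomials of degrees $0,\dots,L$, each of dimension at most $N$.
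* Fixing or averaging the variables outside $S$ maps $R(W)$ into $R(W_S)$.
* Every network with inner weights $W$ lies in the closure of $R(W)$ in $L^2(Q_q)$. This holds because $w\cdot x$ has a bounded, compactly supported density when $w\ne0$.

Let $P$ and $P_L$ be the orthogonal projections of $L^2(Q)$ onto $\overline{R(W)}$ and $R_L(W)$, and put

$$a_W(k)=\|Pe_k\|^2 .$$

Our first aim is to count the frequencies for which $a_W(k)$ is not small. In Lemmas 1 and 2 we assume that all $w_\nu\neq0$.

The first lemma is a quantitative form of the classical description of ridge sums by differential equations (see [16]). It requires no separation between the directions. For a symmetric $d$-linear form $T$, let $\|T\|_*$ be the supremum of $|T(u_1,\dots,u_d)|$ over $u_1,\dots,u_d\in Q$.

**Lemma 1** *Let $g\in R(W)$, and let $p$ be a polynomial of degree at most $L$, where $L\ge N$. If $\|D^N(g-p)(x)\|_*\le\varepsilon$ on $Q$, then $\sup_Q|g-h|\le(4^N+1)\varepsilon$ for some $h\in R_L(W)$.*

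*Proof* Subtract from $g$ and $p$ their Taylor polynomials of degree $N-1$ at $0$. That of $g$ belongs to $R_L(W)$. After this, $|g-p|\le\varepsilon$ on $Q$.

Say that a polynomial $p$ of degree at most $L$ has *property $(d,\varepsilon)$* if:

* $D^rp(0)=0$ for $r<d$;
* for every $x\in Q$, the form $D^dp(x)$ is within $\varepsilon$ of $\operatorname{span}\{w_\nu^{\otimes d}:\nu\le d\}$.

Our $p$ has property $(N,\varepsilon)$. Property $(0,\varepsilon)$ says that $|p|\le\varepsilon$ on $Q$. It therefore suffices to pass from $(d,\varepsilon)$ to $(d-1,4\varepsilon)$ by subtracting an element of $R_L(W)$.

Rescale $w=w_d$ so that $\max_Qw\cdot x=1$, and choose $v\in Q$ with $w\cdot v=1$. Let $Y$ be the normed quotient of the space of symmetric $(d-1)$-linear forms by $\operatorname{span}\{w_\nu^{\otimes(d-1)}:\nu<d\}$. Let $F(x)$ and $y$ be the classes in $Y$ of $D^{d-1}p(x)$ and $w^{\otimes(d-1)}$. Then $F(0)=0$, and for each $x\in Q$ there is a scalar $\gamma(x)$ with

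$$\|\partial_uF(x)-\gamma(x)(w\cdot u)y\|_Y\le\varepsilon\qquad(u\in Q). \tag{3}$$

Fix $x\in Q$ and put $s=w\cdot x\in[-1,1]$. The vector $u=(x-sv)/2$ lies in $Q$ and is orthogonal to $w$. Integrating (3) along the segment from $sv$ to $x$ gives

$$\|F(x)-F(sv)\|_Y\le2\varepsilon .$$

Taking $u=v$ and integrating from $0$ to $sv$ gives $\operatorname{dist}(F(sv),\mathbb Cy)\le\varepsilon$.

By the Hahn–Banach theorem there is a projection of $Y$ onto $\mathbb Cy$ of norm at most $1$. It sends $F(sv)$ to $b(s)y$, where $b$ is a polynomial of degree at most $L-d+1$. (Take $b=0$ if $y=0$.) Then $\|F(sv)-b(s)y\|_Y\le2\varepsilon$, and so

$$\|F(x)-b(w\cdot x)y\|_Y\le4\varepsilon .$$

Let $\Phi$ be the $(d-1)$-fold integral of $b$ from $0$. Then $p-\Phi(w\cdot x)$ has property $(d-1,4\varepsilon)$. ∎

**Lemma 2** *Let $0<\delta<1$ and $X=(N+m+n)/\delta$. There is $L\le CX^5$ such that $\|P_Le_k\|^2\ge a_W(k)-\delta$ whenever $|k|\le n$.*

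*Proof* Fix a smooth probability density $\omega$ supported in $[-\pi,\pi]$ with $|\hat\omega(s)|\le C_0e^{-\sqrt{|s|}}$. Such densities exist [20]. Put $\eta=1/(100X)$ and

$$\mathcal MF(x)=\int_QF((1-\eta)x+\eta y)\prod_j\omega(y_j)\,dy .$$

The operator $\mathcal M$ preserves $R(W)$. Its norm on $L^2(Q)$ is at most $(1-\eta)^{-m/2}\le1+\delta/100$. Also $|\mathcal Me_k-e_k|\le2\pi n\eta\le0.07\delta$ on $Q$.

Take $g=P_{L'}e_k$, with $L'$ so large that $\|e_k-g\|\le\sqrt{1-a_W(k)}+\delta/100$. Both $\|g\|$ and $\|e_k-g\|$ are at most $1$, so

$$\|e_k-\mathcal Mg\|\le\sqrt{1-a_W(k)}+\delta/10. \tag{4}$$

Apply Fourier inversion to the mollification of $g\mathbf 1_Q$. For $x\in Q$ this gives

$$\mathcal Mg(x)=\int_{\mathbb R^m} b(\xi)e^{\mathrm i(1-\eta)\xi\cdot x}d\xi,\qquad |b(\xi)|\le C_0^m\exp\Big(-\sum_j\sqrt{\eta|\xi_j|}\Big).$$

Since $\sum_j\sqrt{|\xi_j|}\ge\sqrt{|\xi|}$, we have

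$$\int|b(\xi)|e^{\frac12\sqrt{\eta|\xi|}}d\xi\le(16C_0/\eta)^m=(C_1X)^m .$$

Let $\rho=KX^5$, where $K$ is a large absolute constant, and let $L=N+\lceil e^2\pi\rho\rceil$. Define a polynomial $p$ from the integral for $\mathcal Mg$ by discarding the region $|\xi|>\rho$ and replacing the exponential by its Taylor polynomial of degree $L$ elsewhere. On $Q$,

$$\|D^N(\mathcal Mg-p)\|_*\le(C_1X)^m\Big[(\pi\rho)^Ne^{-\rho}+\sup_{s\ge\rho}(\pi s)^Ne^{-\frac12\sqrt{\eta s}}\Big].$$

For large $K$ the supremum is attained at $s=\rho$. Since $m,N\le X$, the right side is then at most

$$2(\pi C_1KX^6)^Xe^{-\sqrt KX^2/20}\le\frac{5^{-X}}{10X}\le\frac{\delta}{10(4^N+1)} .$$

By Lemma 1, $\mathcal Mg$ is within $\delta/10$ of $R_L(W)$. With (4) this gives

$$1-\|P_Le_k\|^2\le\big(\sqrt{1-a_W(k)}+\delta/5\big)^2\le1-a_W(k)+\delta .\qquad∎$$

The next proof uses the trace of an operator with nonnegative real part, a standard device for nonselfadjoint operators [17].

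**Lemma 3** *For $0<\delta<1$,*

$$\#\{k\in\mathbb Z^m:|k|\le n,\ a_W(k)>\delta\}\le C(\delta)N(m+n)\log(N+m+n).$$

*Proof* Replacing a zero weight by a nonzero one can only increase $a_W$, so we may assume all $w_\nu\ne0$. Take $L$ from Lemma 2 with $\delta/2$ in place of $\delta$. Every $k$ to be counted then has $\|P_Le_k\|^2>\delta/2$.

Put $K=80/\delta$, $\lambda=K(m+n)$, and

$$\mathcal HF(x)=\lambda\int_0^1F(sx)s^{\lambda-1}ds .$$

On $L^2(Q)$ we have

$$\|\mathcal H\|\le\frac{\lambda}{\lambda-m/2}\le1+\frac1K,\qquad \|\mathcal He_k-e_k\|\le\frac{\pi n}{\lambda+1}\le\frac\pi K .$$

Hence

$$\|\mathcal H^*e_k-e_k\|^2\le\|\mathcal H\|^2+1-2\operatorname{Re}\langle\mathcal He_k,e_k\rangle\le10/K=\delta/8 .$$

Every $k$ to be counted therefore satisfies $\|P_L\mathcal H^*e_k\|^2\ge\delta/8$. Since the $e_k$ are orthonormal, their number is at most $(8/\delta)\|\mathcal HP_L\|_{\rm HS}^2$.

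The operator $\mathcal H$ multiplies homogeneous polynomials of degree $l$ by $\lambda/(\lambda+l)$. Thus, if $F$ is a polynomial and $u=\mathcal HF$, then $F=u+\lambda^{-1}x\cdot\nabla u$. The divergence theorem gives $2\operatorname{Re}\langle x\cdot\nabla u,u\rangle\ge-m\|u\|^2$, because the boundary term is nonnegative. It follows that

$$\operatorname{Re}\langle\mathcal HF,F\rangle\ge\tfrac12\|\mathcal HF\|^2 .$$

Summing over an orthonormal basis of the invariant space $R_L(W)$, we obtain

$$\|\mathcal HP_L\|_{\rm HS}^2\le2\operatorname{tr}\big(\mathcal H|_{R_L(W)}\big)\le2N\sum_{l=0}^L\frac\lambda{\lambda+l}\le2N\lambda\big(1+\log(L+1)\big).$$

The bound on $L$ completes the proof. ∎

To remove the dependence on $m$ we use an averaged form of the method of partial derivatives [18]. Write $\partial_B=\prod_{j\in B}\partial_j$ and $w^B=\prod_{j\in B}w_j$. For $A\subset\{1,\dots,m\}$, consider vectors indexed by the $l$-element subsets $B$ of $A$, with standard basis $\mathbf 1_B$. Let $P_{A,l}$ be the orthogonal projection onto the span of the $N$ vectors $(w_\nu^B)_B$. Its trace is at most $N$.

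**Lemma 4** *Let $x_1,\dots,x_m\in[-\pi,\pi]$ be independent random variables. For $j\in A$, let $x_j$ have density $\chi_j^2$, where $\chi_j$ is real and $C^1$, $\chi_j(\pm\pi)=0$, and $4\int(\chi_j')^2=I$. For smooth $F$ put*

$$\beta(F)=(\mathbb E\,\partial_BF)_{B\subset A,\ \#B=l}.$$

*Then $|\beta(F)|_2^2\le I^l\,\mathbb E|F|^2$. If $F\in R(W)$, then $\beta(F)$ lies in the range of $P_{A,l}$.*

*Proof* The variables $s_j=-2\chi_j'(x_j)/\chi_j(x_j)$ have mean $0$ and variance $I$. The products $s^B$ are therefore orthogonal, with squared norm $I^l$. Integration by parts gives $\mathbb E\,\partial_BF=\mathbb E[Fs^B]$, so the first claim is Bessel's inequality. The second follows from $\partial_B[\phi(w\cdot x)]=w^B\phi^{(l)}(w\cdot x)$. ∎

We shall use the following *splitting* of the uniform law on $Q$. Put each $j$ into a random set $A$ independently with probability $1/2$. Given $A$, draw the $x_j$ independently, with density $\pi^{-1}\cos^2(x_j/2)$ if $j\in A$ and $\pi^{-1}\sin^2(x_j/2)$ otherwise. Then $x$ is uniform on $Q$. Conditionally on $A$, Lemma 4 applies with $s_j=\tan(x_j/2)$ and $I=1$.

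**Lemma 5** *Let $Z=N(n+\min\{m,n^2N\})$ and $0<\delta<1$. Then*

$$\#\{k\in\mathbb Z^m:|k|\le n,\ a_W(k)>\delta\}\le C(\delta)Z\log Z .$$

*Proof* Define

$$\ell_j=\mathbb E\big[\,|P_{A,1}\mathbf 1_{\{j\}}|_2^2\ \big|\ j\in A\big].$$

Then $\sum_j\ell_j=2\,\mathbb E\operatorname{tr}P_{A,1}\le2N$. We claim that

$$a_W(k)\le(2|k|+3)^2\ell_j\qquad\text{whenever }k\in\mathbb Z^m,\ k_j\ne0. \tag{5}$$

Use the splitting conditioned on $j\in A$, but draw $x_j$ uniformly. The point $x$ is still uniform on $Q$. Write $\mathbb E_A$ for expectation given $A$.

Let $b=P_{A,1}\mathbf 1_{\{j\}}$, so that $b_j=|b|_2^2\le1$. The vector $\mathbf 1_{\{j\}}-b$, extended by zero outside $A$, is orthogonal to every $w_\nu$. Hence every $g\in R(W)$ satisfies

$$(1-b_j)\partial_jg=\sum_{r\in A\setminus\{j\}}b_r\partial_rg .$$

Multiply this by $u=\bar e_k-\bar e_k|_{x_j=\pi}$. This function satisfies $|u|\le2$ and vanishes at $x_j=\pm\pi$. Integration by parts gives

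$$(1-b_j)\,\mathrm ik_j\,\mathbb E_A[g\bar e_k]=\mathbb E_A\Big[gu\sum_{r\in A\setminus\{j\}}b_r(s_r+\mathrm ik_r)\Big].$$

Put $\gamma=(\mathbb E_A|g|^2)^{1/2}$. The $s_r$ are orthonormal, so the right side has modulus at most $2\gamma|b|_2(1+|k|)$. Also $|k_j|\ge1$ and $b_j|\mathbb E_A[g\bar e_k]|\le|b|_2\gamma$. Therefore

$$|\mathbb E_A[g\bar e_k]|\le(2|k|+3)|b|_2\gamma .$$

Averaging over $A$ and applying Cauchy–Schwarz proves (5).

By (5), every $k$ to be counted is supported in

$$J=\{j:25n^2\ell_j>\delta\},\qquad \#J\le\min\{m,\,50n^2N/\delta\}.$$

If $J$ is empty, only $k=0$ is counted. Otherwise, averaging over the variables outside $J$ is a contraction that fixes such an $e_k$ and maps $R(W)$ into $R(W_J)$. Thus $a_{W_J}(k_J)\ge a_W(k)$. Now apply Lemma 3 in dimension $\#J$. ∎

The last lemma is where the second period is used. It separates the Fourier coefficients of $f$ with no loss depending on $m$.

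**Lemma 6** *Let $q\ge2$ and $\alpha=1-1/q$. Let the random set $S$ contain each coordinate independently with probability $\alpha$. Put*

$$d(k)=1-\mathbb E\,a_{W_S}(k_S),$$

*where $a_{W_S}=1$ if $S=\emptyset$. Then, for every $f\in L^2_{2\pi}(\mathbb R^m)$ and every network $g$ with inner weights $W$,*

$$\|f-g\|_{(q)}^2\ge\sum_{k\in\mathbb Z^m}d(k)|\hat f(k)|^2 .$$

*Proof* By continuity we may assume that $f$ is a trigonometric polynomial and $g\in R(W)$.

Let $\tau$ be the convolution of the uniform densities on $[-(q-1)\pi,(q-1)\pi]$ and $[-\pi,\pi]$. It is supported in $[-q\pi,q\pi]$, and $\alpha\tau\le1/(2\pi q)$. The uniform density on $[-q\pi,q\pi]$ can therefore be written as

$$\alpha\tau+(1-\alpha)\tau^*$$

with a probability density $\tau^*$. The Fourier transforms of the uniform density and of $\tau$ vanish at the nonzero integers. Hence so does that of $\tau^*$.

Given $S$, draw the following variables independently:

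* for $j\in S$, take $c_j$ uniform on $[-(q-1)\pi,(q-1)\pi]$ and $z_j$ uniform on $[-\pi,\pi]$;
* for $j\notin S$, take $c_j$ with density $\tau^*$ and $z_j=0$.

Unconditionally, $c+z$ is uniform on $Q_q$. Given $S$, the variables $e_k(c)$, $k\in\mathbb Z^m$, are orthonormal.

Let $P_S^\perp$ be the projection of $L^2([-\pi,\pi]^S)$ onto the orthogonal complement of $R(W_S)$. It annihilates $z_S\mapsto g(c+z)$ for every $c$, and it does not depend on $c$. Hence

$$\|f-g\|_{(q)}^2\ge\mathbb E_S\mathbb E_c\Big\|\sum_k\hat f(k)e_k(c)P_S^\perp e_{k_S}\Big\|^2=\sum_k|\hat f(k)|^2\,\mathbb E_S\|P_S^\perp e_{k_S}\|^2 .$$

The last expectation equals $d(k)$. ∎

## 4 Proofs of the Main Results

### Proof of Theorem 1

Part (i) follows from (ii) with $q=2$, $\theta=1/4$ and $\kappa=7/2$, because $Z\le2n^2N^2$.

To prove (ii), put

$$\Lambda=\{k\in\mathbb Z^m:d(k)<\theta\}.$$

Lemma 6 gives $\theta\|f-f_\Lambda\|^2\le\|f-g\|_{(q)}^2$. It remains to bound $M=\#\Lambda_n$.

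Choose $\delta>0$ so small that $\theta'=\theta/(1-\delta)$ satisfies

$$\theta'<\alpha,\qquad \frac{1-\theta'}{\alpha-\theta'}<\kappa .$$

For each $S$ let

$$\Gamma_S=\{r\in\mathbb Z^S:|r|\le n,\ a_{W_S}(r)>\delta\}.$$

By Lemma 5, $\#\Gamma_S\le T:=C(\delta)Z\log Z$ for all $S$. We may assume $M\ge T\ge1$.

Let $\mathbf k$ be uniform on $\Lambda_n$ and independent of $S$. For fixed $S$ put $\beta_S=\Pr(\mathbf k_S\notin\Gamma_S)$. If $\mathbf k_S\notin\Gamma_S$, then $1-a_{W_S}(\mathbf k_S)\ge1-\delta$. Markov's inequality and the definition of $\Lambda$ therefore give $\mathbb E\beta_S\le\theta'$.

Let $H$ denote Shannon entropy. Conditioning on whether $\mathbf k_S\in\Gamma_S$, we get

$$H(\mathbf k_S)\le\log2+(1-\beta_S)\log T+\beta_S\log M. \tag{6}$$

In the other direction, the chain rule gives

$$H(\mathbf k_S)\ge\sum_{j\in S}H(\mathbf k_j\mid\mathbf k_1,\dots,\mathbf k_{j-1}).$$

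Averaging over $S$ yields Shearer's inequality [19]:

$$\mathbb E_SH(\mathbf k_S)\ge\alpha H(\mathbf k)=\alpha\log M. \tag{7}$$

From (6), (7) and $M\ge T$ we obtain

$$(\alpha-\theta')\log M\le\log2+(1-\theta')\log T .$$

By the choice of $\delta$, this gives $M\le C(q,\theta,\kappa)Z^\kappa$. ∎

### Proof of Corollaries 1 and 2

Write $\operatorname{Re}f_{\Lambda_n}=\sum_{k\in\Lambda_n}u_k(k\cdot x)$, where $u_k(s)=\operatorname{Re}(\hat f(k)e^{\mathrm is})$. Then $|u_k|\le1$ and $|u_k'|\le1$, and $|k\cdot x|\le2\pi n$ on $Q_2$.

Take nodes $t_j=-2\pi n+j\eta$ for $0\le j\le\lceil4\pi n/\eta\rceil$, and replace $u_k(s)$ by

$$u_k(t_0)+\sum_{j\ge1}\big(u_k(t_j)-u_k(t_{j-1})\big)\,\sigma\big((s-t_j)/\eta\big).$$

The constant term is a neuron with zero inner weight. With the unit step in place of $\sigma$, the error on $[-2\pi n,2\pi n]$ would be at most $\eta$. Since $\sigma(s)$ differs from the unit step by at most $e^{-|s|}$, the actual error is at most $5\eta$. Choosing $\eta=\varepsilon/(5\#\Lambda_n)$ and using (2) proves Corollary 1.

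In Corollary 2, (a) implies (b) by (2), and (a) implies (c) by Corollary 1. Both (b) and (c) are special cases of (a). ∎

### Proof of Theorem 2

We may assume $g\in R(W)$. Put $M=2n+1$. Let $c$ be uniform on the grid $\{2\pi j/M:|j|\le n\}^m$, and let $y$ be independent and uniform on $Q$. Then $c+y/M$ is uniform on $Q$, and the $e_k(c)$ with $|k|\le n$ are orthonormal. Since $y\mapsto g(c+y/M)$ belongs to $R(W)$, the last step in the proof of Lemma 6 gives

$$\|t-g\|^2\ge\sum_{|k|\le n}|\hat t(k)|^2\operatorname{dist}\big(e_{k/M},R(W)\big)^2. \tag{8}$$

Let $k$ have support $B$, with $\#B=l$. Apply the splitting to $y$, and suppose $B\subset A$. The vector $\beta(e_{k/M})$ of Lemma 4 is a multiple of $\mathbf 1_B$. Since $1/M\le|k_j|/M<1/2$ for $j\in B$, the modulus of the multiplier is at least

$$\Big(\frac1{\pi M}\int_{-\pi}^\pi\cos^3(s/2)\,ds\Big)^l=\Big(\frac8{3\pi M}\Big)^l\ge(4n)^{-l}.$$

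Apply Lemma 4 to $e_{k/M}-h$, where $h\in R(W)$, and average over $A$. This gives

$$\operatorname{dist}\big(e_{k/M},R(W)\big)^2\ge(4n)^{-2l}(2^{-l}-\tau_B),\qquad \tau_B=\mathbb E\big[\,|P_{A,l}\mathbf 1_B|_2^2\,;\ B\subset A\big].$$

Moreover, $\sum_{\#B=l}\tau_B=\mathbb E\operatorname{tr}P_{A,l}\le N$.

Let $\Lambda$ consist of the $k$ with $|k|\le n$ whose support $B$ satisfies $\tau_B>2^{-\#B-1}$. There are at most $2^{l+1}N$ such supports of size $l$, and each carries $2^l\binom nl$ frequencies. Hence

$$\#\Lambda\le2N\sum_l4^l\binom nl=2\cdot5^nN .$$

For the remaining $k$, the squared distance in (8) is at least $\frac12(32n^2)^{-n}\ge(8n)^{-2n}$. ∎

### Proof of Theorem 3

*Lower bound.* We may assume $m\ge n+1$. For $l\in\{n,n+1\}$ put

$$F_l=2^{l/2}\binom ml^{-1/2}\sum_{\#B=l}\ \prod_{j\in B}\cos x_j,$$

and let $f=\sqrt{1-\varepsilon^2}\,F_n+\varepsilon F_{n+1}$. Then $\|f\|=1$ and $E_n(f)=\varepsilon$.

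Fix $\eta>0$ with $3\eta<\sqrt{1-4\varepsilon^2}$. Let $\chi=\zeta\sqrt{\sin}$, where $\zeta\in C_c^\infty(0,\pi)$ and $0\le\zeta\le1$, and extend $\chi$ by zero. Put

$$v(s)=\chi(s)^2-\chi(-s)^2 .$$

As the cutoff $\zeta$ tends to $1$ in the usual way, $v'$ stays bounded and equals $\cos$ outside a set whose measure tends to zero. So $v'\to\cos$ in $L^2[-\pi,\pi]$.

Define $G_l$ like $F_l$, with $v'$ in place of $\cos$. Both $v'$ and $\cos$ have mean zero, so terms with different $B$ are orthogonal. We can therefore fix $\zeta$, independently of $m$, so that $\|F_l-G_l\|\le\eta$ for both values of $l$.

Let $x$ be uniform on $Q$. Given $x$, choose labels $\xi_j$ independently: $\xi_j=\operatorname{sign}x_j$ with probability $|v(x_j)|$, and $\xi_j=0$ otherwise. Then $\mathbb E[\xi_j\mid x]=v(x_j)$.

Let $A$ be the support of $\xi$. Given $\xi$, the $x_j$ are independent, and those with $j\in A$ have densities proportional to $\chi(\pm s)^2$. So Lemma 4 applies conditionally on $\xi$, with $I=I(n,\varepsilon)$. For $g\in R(W)$, integration by parts gives

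$$(-1)^l\sum_{\#B=l}\mathbb E\Big[g\prod_{j\in B}v'(x_j)\Big]=\sum_{\#B=l}\mathbb E[\xi^B\partial_Bg]=\mathbb E\sum_{B\subset A,\ \#B=l}\xi^B\beta_B,$$

where $\beta_B=\mathbb E[\partial_Bg\mid\xi]$.

By Lemma 4, $\beta$ lies in the range of $P_{A,l}$, and $\mathbb E|\beta|_2^2\le I^l\|g\|^2$. Given $A$, the nonzero labels are independent fair signs, so

$$\mathbb E\,|P_{A,l}(\xi^B)_B|_2^2=\mathbb E\operatorname{tr}P_{A,l}\le N .$$

Cauchy–Schwarz now bounds $|\langle g,G_l\rangle|$, and we obtain

$$\|PF_l\|\le\eta+(2I)^{l/2}N^{1/2}\binom ml^{-1/2}.$$

Thus $\|Pf\|\le2\eta+C(n,\varepsilon)(N/m^n)^{1/2}$ for every $W$. If a network with inner weights $W$ has $\|f-g\|\le2\varepsilon$, then $\|Pf\|\ge\sqrt{1-4\varepsilon^2}>3\eta$. Hence $N\ge c(n,\varepsilon)m^n$.

*Upper bound.* Let $t\in T_n^m$ be the best approximation to $f$. It suffices to approximate $t$ within $\varepsilon\le E_n(f)$. Write $t=\sum_{\#B\le n}t_B$, where $t_B$ collects the frequencies with support exactly $B$.

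Let $\Pi$ be the orthogonal projection onto the algebraic polynomials of degree at most $L$ in each variable. In each variable it preserves constants and zero means. The functions $t_B-\Pi t_B$ are therefore mutually orthogonal.

Up to renaming variables, all the $t_B$ lie in the finite-dimensional space $T_n^n$. So $\|t_B-\Pi t_B\|\le\frac\varepsilon2\|t_B\|$ for some $L=L(n,\varepsilon)$. It follows that $\|t-\Pi t\|\le\varepsilon/2$.

By Mhaskar's construction [4], a real polynomial of degree at most $L$ in each of at most $n$ variables is a uniform limit, on a cube, of logistic networks with $C(n,L)$ neurons. Apply this to each of the at most $(m+1)^n$ polynomials $\Pi t_B$. ∎

## 5 Examples

**Example 1** One period is not enough in Theorem 1. Let $f$ be the periodic extension from $Q$ of

$$\exp\Big(\frac{\mathrm i}2\sum_jx_j\Big).$$

On $Q$ this function is a single neuron. Its Fourier coefficients satisfy

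$$|\hat f(k)|^2=\prod_j\frac1{\pi^2(k_j-1/2)^2}\le\Big(\frac4{\pi^2}\Big)^m .$$

The frequencies with $|k_j|>m$ for some $j$ carry total mass at most $2/\pi^2$, so $E_{m^2}(f)^2<1/4$. If (2) held over one period with $N=1$ and $n=m^2$, we would therefore need

$$\#\Lambda_n\ge\tfrac34(\pi^2/4)^m .$$

No bound polynomial in $m$, $n$ and $N$ is possible.

**Example 2** Theorem 1 reduces lower bounds for networks to estimates of Fourier coefficients. Let

$$f(x)=\sin(\cos x_1+\dots+\cos x_m).$$

The expansion $e^{\mathrm i\cos s}=\sum_l\mathrm i^lJ_l(1)e^{\mathrm ils}$ in Bessel functions gives

$$|\hat f(k)|^2\le J_0(1)^{2m}\le0.6^m .$$

Also $\|f\|^2=(1-J_0(2)^m)/2\to1/2$, and $E_n(f)\le m/n$.

Apply Theorem 1(ii) with $q=2$, $\theta=1/4$, $\kappa=4$ and $n=m^2$. Every network with $N$ neurons satisfies

$$4\|f-g\|_{(2)}^2\ge\tfrac12-o(1)-Cm^8N^4\,0.6^m .$$

For large $m$, every network (1) with $N\le1.1^m$ thus has error greater than $1/3$ on $Q_2$. By contrast, two logistic hidden layers of size polynomial in $m$ and $1/\varepsilon$ approximate $f$ uniformly within $\varepsilon$.

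Depth separations of this kind are known [9–13]. Here one follows directly from the general inverse theorem.

## 6 Conclusions

We have considered periodic targets, with the error measured in $L^2$ over at least two periods. Apart from the high-frequency tail $E_n(f)$, the number of neurons a target needs and the number of Fourier terms it needs are polynomially related. The relation does not depend on the dimension, the weights or the activations. Over one period, for fixed degree and with $E_n(f)/\|f\|$ bounded below, the theorem of Wang and Xu requires order $m^n$ neurons in the worst case.

The exponent $7$ in Theorem 1 is unlikely to be optimal, and we do not know whether a bound nearly linear in $N$ holds over two periods. Our proofs also rely on orthogonality, so networks that are close to the target only in $L^p$ with $p<2$ remain to be treated.
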